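# ONE COIN PER TOKEN: A SHORT CONSISTENCY PROOF FOR SHARED-FUTURE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shared-Future Polar Sampling (SFPS) ranks candidate segments by averaging importance weights over $n$ continuations of length at most $H$. Its main theorem says that this average converges in mean square and identifies the best candidate with probability tending to one. The difficulty is that stratification makes the continuations dependent. Earlier arguments estimate the effect of this dependence. We give a proof that removes it. At each token position, with probability $1/n$, move every continuation into the same stratum. The continuations become exactly pairwise independent, so their variances add. The true sampler is recovered on the event that no move occurs, which has probability $(1-1/n)^H$. Its mean-squared error is therefore at most $(1-1/n)^{-H}$ times that of independent sampling, and the full theorem follows.

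## 1 INTRODUCTION

Why does an average of dependent continuations settle on the right candidate? The SFPS decoder of Anonymous (2027) scores several openings against a common group of short futures. At each token position, it assigns the futures to different strata of the unit interval. Theorem 5.1 of that paper shows that the resulting comparison is consistent. Its proof bounds the total variation distance between two sampled futures and two independent ones, converts this into a covariance bound, and sums over pairs.

Can the covariance estimate be avoided? The stratification is Latin hypercube sampling (McKay et al., 1979), so the theorem also follows from the variance results of Stein (1987) or Owen (1997). Quoting them only moves the covariance calculation elsewhere. We use a more elementary fact: **a Latin hypercube sample is a pairwise independent sample conditioned on one event, whose probability tends to one.** Appendix A discusses earlier work and the origins of the ingredients.

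**From one event per pair to one event for all pairs.** The original proof observes that two stratified streams are distributed as independent streams conditioned never to share a stratum. That event depends on the pair, so the argument proceeds pair by pair. Extending a classical example of pairwise independence (Feller, 1968), we construct a single event that serves all pairs. We can then condition the whole squared error, which is nonnegative.

**Contributions and results.** We prove both conclusions of the consistency theorem under its original assumptions, with an explicit $O(1/n)$ rate (Theorem 4.1). The entire proof is Appendix B. It uses only additivity of variance and Markov's inequality as outside facts. Appendix C, which the theorem does not need, derives Owen's horizon-free bound from the same idea. The contribution is the argument; the conclusions were known.

## 2 Future comparison: what must be controlled?

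Fix a finite ordered vocabulary, a base model $p$, a prefix $z$, candidates $a_1,\dots,a_m$, positive weights $b_i$, an exponent $\alpha>1$, and a finite horizon $H$. A *future* is a token string that stops at its first end-of-sequence (EOS) token or at length $H$. There are finitely many futures. A candidate is *ended* if it already ends in EOS, and *live* otherwise. With $p_i(y)=p(y\mid za_i)$, the target is

$$
W_i=b_iB_i,\qquad B_i=\sum_y p_i(y)^\alpha\ \text{ for live } i,\qquad B_i=1\ \text{ for ended } i. \tag{1}
$$

Each future is generated by a token proposal $g(x\mid h)$. This proposal depends only on the fixed pool, its weights, and that future's own history $h$. In SFPS, substituting the running weights into the polar rule gives

$$
g(x\mid h)\propto\Big(\sum_{i\text{ live}}b_i\,p_i(hx)^{2\alpha}\Big)^{1/2},
$$

but we never use this form. Write $G(y)=\prod_t g(y_t\mid y_{<t})$. *Full proposal support* means that $G(y)>0$ whenever $p_i(y)>0$ for some live $i$.

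*Fresh randomized stratification* supplies the numbers

$$
U_{jt}=\frac{\sigma_t(j)+\epsilon_{jt}}{n},\qquad 1\le j\le n,\quad 1\le t\le H. \tag{2}
$$

Here each $\sigma_t$ is a uniform bijection from $\{1,\dots,n\}$ to the *strata* $\{0,\dots,n-1\}$, each jitter $\epsilon_{jt}$ is uniform on $[0,1)$, and all of these are independent. To draw token $t$ of future $y_j$, cut $[0,1)$ into consecutive half-open intervals of lengths $g(x\mid y_{j,<t})$ and take the token whose interval contains $U_{jt}$. A finished future ignores the rest of its *stream* $U_j=(U_{j1},\dots,U_{jH})$. The decoder computes

$$
M_{ij}=\frac{b_i\,p_i(y_j)^\alpha}{G(y_j)}\ \text{ for live } i,\qquad M_{ij}=b_i\ \text{ for ended } i,\qquad \widehat W=\frac1n\sum_{j=1}^n M_{:j}. \tag{3}
$$

If $H=0$ or no candidate is live, then $\widehat W=W$, so we exclude these cases. Norms are Euclidean, and unmarked integrals are over $[0,1)^H$.

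**Proposition 2.1 (A column is a function of its stream).** *There is a step function $\Phi:[0,1)^H\to\mathbb R^m$, not depending on $n$, with $M_{:j}=\Phi(U_j)$ and $\int\Phi=W$.*

This is the usual importance-sampling identity (Appendix B.1). Put $s^2=\int\|\Phi-W\|^2$, which is finite. Pairwise independent uniform streams would give a mean-squared error of exactly $s^2/n$.

> **Research question: how little must be altered?**
> Can a rare change to Eq. (2) make every two streams independent?

## 3 From stratified streams to pairwise independence

Two independent uniform strata coincide with probability $1/n$, and are otherwise a uniform pair of distinct strata. A random permutation always produces the second case. To restore the first, toss a coin with heads probability $1/n$, and on heads give *all* columns the stratum of column 1. This one coin repairs every pair at once. With one coin per position, the streams are left unchanged with probability $(1-1/n)^H$.

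**Proposition 3.1 (The cost of stratification).** *Let $n\ge2$, and let $\varphi_1,\dots,\varphi_n:[0,1)^H\to\mathbb R^m$ be square-integrable with $\int\varphi_j=0$. The streams in Eq. (2) satisfy*

$$
\Big(1-\frac1n\Big)^{H}\,\mathbb E\Big\|\sum_j\varphi_j(U_j)\Big\|^2\le\sum_j\int\|\varphi_j\|^2. \tag{4}
$$

The right-hand side is the second moment for the repaired streams. The left-hand side is the part of it that comes from the event that every coin shows tails. Appendix B.2 gives the proof. The coins appear only in the analysis, and the decoder is unchanged.

## 4 The complete consistency theorem

The two propositions give Theorem 5.1 of Anonymous (2027), with rates.

**Theorem 4.1 (Consistency of the row comparison).** *In the setting of Section 2, assume exact probabilities, full proposal support, and fresh randomized stratification. For $n\ge2$,*

$$
\mathbb E\|\widehat W-W\|^2\le\Big(1-\frac1n\Big)^{-H}\frac{s^2}{n}. \tag{5}
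$$

*If $W$ has a unique largest entry $W_k$, let $\Delta=\min_{i\ne k}(W_k-W_i)$, with $\Delta=\infty$ when $m=1$. Under any tie-breaking rule,*

$$
\mathbb P\Big(\arg\max_i\widehat W_i\ne k\Big)\le\frac{2}{\Delta^2}\,\mathbb E\|\widehat W-W\|^2. \tag{6}
$$

*Hence, as $n\to\infty$, the mean-squared error tends to zero, and a unique best candidate is selected with probability tending to one.*

Appendix B.3 proves the theorem. As in the original, the statement concerns the target $W$ for a fixed pool and horizon. It says nothing about whether the selected text is a correct answer.

## 5 Comparison of proofs

Every route needs the importance identity and the final passage from a small error to the right choice. The routes differ in how they handle dependence (Table 1).

Table 1: **Work needed to handle dependence**, when earlier results are proved rather than quoted.

| Route | Steps |
|---|---|
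| Anonymous (2027), Lemma G.1 and Theorem G.2 | Marginal and pair laws; total variation distance; its transfer to columns; a covariance bound for bounded columns; summation over pairs |
| McKay et al. (1979); Stein (1987) | Marginal and pair laws; a covariance formula; its asymptotic evaluation |
| Owen (1997) | Orthogonal decomposition of the integrand; the variance factor of each component; a bound on these factors |
| Packham & Schmidt (2010) | Coupling to independent points through ranks; convergence of normalized ranks; almost-everywhere continuity; the law of large numbers |
| Appendix B.2 | Check that two probabilities equal $1/n^2$; add variances; restrict to one event |

The covariance route can be shortened by bounding the pair density by $(1-1/n)^{-H}$ and using $\Phi\ge0$. Even then, it must establish the marginal law, bound diagonal and off-diagonal moments separately, and cancel the squared mean. Appendix B.2 needs none of these steps, and no sign, boundedness, or continuity condition. Its only inequality is $\mathbf 1_T\le1$ for an event $T$.

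## REFERENCES

Anonymous. Distributional position shift for reasoning: Shared-future polar sampling. Under review at ICLR, 2027.

J. Lawrence Carter and Mark N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18(2):143–154, 1979.

Rana Fakhereddine, Rami El Haddad, and Christian Lécot. Stratified Monte Carlo simulation of Markov chains. *arXiv preprint arXiv:1603.06386*, 2016.

William Feller. *An Introduction to Probability Theory and Its Applications*, volume I. Wiley, third edition, 1968.

Xu He. Dimension-specific numerical integration variance for general orthogonal array-based designs. *arXiv preprint arXiv:2612.41809*, 2027.

Wei-Liem Loh. On Latin hypercube sampling. *The Annals of Statistics*, 24(5):2058–2080, 1996.

M. D. McKay, R. J. Beckman, and W. J. Conover. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics*, 21(2):239–245, 1979.

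Michael Mitzenmacher and Eli Upfal. *Probability and Computing*. Cambridge University Press, 2005.

Art B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis*, 34(5):1884–1910, 1997.

Natalie Packham and Wolfgang M. Schmidt. Latin hypercube sampling with dependence and applications in finance. *Journal of Computational Finance*, 13(3):81–111, 2010.

Michael Stein. Large sample properties of simulations using Latin hypercube sampling. *Technometrics*, 29(2):143–151, 1987.

Marcin Wnuk and Michael Gnewuch. Note on pairwise negative dependence of randomized rank-1 lattices. *arXiv preprint arXiv:1903.02261*, 2019.

## A Related work

**Latin hypercube sampling.** McKay et al. (1979) introduced the design in Eq. (2). Stein (1987) found its asymptotic variance, Loh (1996) studied its limit laws, and Owen (1997) proved the bound $s^2/(n-1)$, which is sharper than Eq. (5) when $H>1$. Packham & Schmidt (2010) prove consistency for a rank-based extension. Fakhereddine et al. (2016) present a variance bound for indicators of boxes, and He (2027) develops variance decompositions for more general designs. Our proof uses none of these results.

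**Pairwise independence.** Mixing permutations with constant maps is an old idea. For $n=3$, it is the example in Feller (1968) whose nine equally likely outcomes are six permutations and three constant triples. The same structure occurs in the affine maps modulo a prime that underlie universal hashing (Carter & Wegman, 1979): a nonzero slope gives a permutation, and a zero slope gives a constant. Wnuk & Gnewuch (2019, Corollary 3.2) show that, for prime $n$, shifted and jittered lattices with random nonzero slopes have the same pair laws as a Latin hypercube. Their result and the two-stream conditioning in Anonymous (2027, Lemma G.1) are the closest precedents we know.

**Conditioning a simpler model.** Bounding a nonnegative expectation by passing to a simpler model, and dividing by the probability of a conditioning event, is also standard. Poisson approximation for balls in bins is a familiar example (Mitzenmacher & Upfal, 2005). What we add is the combination of this device with the permutation–constant mixture. We know of no earlier use of that combination to bound Latin hypercube error.

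## B The consistency proof

### B.1 The importance identity

*Proof of Proposition 2.1.* Let $\Phi(u)$ be the column in Eq. (3) produced by the stream $u$. The streams that produce a given future $y$ form a box. Its side lengths are $g(y_t\mid y_{<t})$ for $t\le|y|$ and $1$ afterwards, so its volume is $G(y)$. These finitely many boxes partition the cube, and $\Phi$ is constant on each. For a live row, full support gives

$$
\int\Phi_i=\sum_{y:\,G(y)>0}G(y)\,\frac{b_i\,p_i(y)^\alpha}{G(y)}=W_i .
$$

For an ended row, $\Phi_i\equiv b_i=W_i$. □

### B.2 One coin per position

*Proof of Proposition 3.1.* For each $t$, toss a coin with heads probability $1/n$, independently of everything else. For all $j$, put

$$
\sigma_t^*(j)=\begin{cases}\sigma_t(1)&\text{on heads},\\ \sigma_t(j)&\text{on tails},\end{cases}
\qquad U^*_{jt}=\frac{\sigma^*_t(j)+\epsilon_{jt}}{n}.
$$

For $j\ne\ell$, the pair $(\sigma_t^*(j),\sigma_t^*(\ell))$ takes each value $(c,c)$ with probability $\frac1n\cdot\frac1n$, and each value $(c,c')$ with $c\ne c'$ with probability $\frac{n-1}{n}\cdot\frac1{n(n-1)}$. Both equal $1/n^2$. The jitters are independent and uniform, and different positions are independent. Thus $U_j^*$ and $U_\ell^*$ are independent uniform points of $[0,1)^H$.

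Let $T$ be the event that all $H$ coins show tails. It is independent of $U$, and $U^*=U$ on $T$. Therefore

$$
\Big(1-\frac1n\Big)^{H}\mathbb E\Big\|\sum_j\varphi_j(U_j)\Big\|^2
=\mathbb E\Big[\mathbf 1_T\Big\|\sum_j\varphi_j(U^*_j)\Big\|^2\Big]
\le\mathbb E\Big\|\sum_j\varphi_j(U^*_j)\Big\|^2
=\sum_j\int\|\varphi_j\|^2 .
$$

The last equality holds because the summands have mean zero and are pairwise independent. □

### B.3 The estimate and the decision

*Proof of Theorem 4.1.* By Proposition 2.1, we may take $\varphi_j=(\Phi-W)/n$ in Eq. (4). This gives Eq. (5).

Write $e=\widehat W-W$. If a row $i\ne k$ is selected, then $\widehat W_i\ge\widehat W_k$, so $\Delta\le e_i-e_k\le\sqrt2\,\|e\|$. Markov's inequality for $\|e\|^2$ gives Eq. (6). Both limits follow because $H$, $s^2$, and $\Delta$ do not depend on $n$. □

## C Removing the horizon from the bound

The factor in Eq. (5) is large when $H$ is much larger than $n$. This does not affect the theorem, in which $H$ is fixed. Applying Proposition 3.1 one position at a time, through the standard Doob martingale, recovers the bound of Owen (1997).

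**Proposition C.1 (Owen's bound).** *Under the assumptions of Theorem 4.1, $\mathbb E\|\widehat W-W\|^2\le s^2/(n-1)$ for all $n\ge2$.*

*Proof.* Let $\Phi^{(t)}(u_1,\dots,u_t)$ be the integral of $\Phi$ over its last $H-t$ coordinates, and put $d_t=\Phi^{(t)}-\Phi^{(t-1)}$. Then $\Phi-W=\sum_t d_t$, and $d_t$ integrates to zero in $u_t$. The $d_t$ are therefore orthogonal, and $\sum_t\int\|d_t\|^2=s^2$.

Set $S_t=\sum_j d_t(U_{j1},\dots,U_{jt})$, so that $n(\widehat W-W)=\sum_tS_t$. Condition on all positions before $t$. The functions $\varphi_j(v)=d_t(U_{j1},\dots,U_{j,t-1},v)$ are then fixed and have mean zero, while position $t$ is still distributed as in Eq. (2). Each $U_{jt}$ is uniform, so $S_t$ has conditional mean zero. Hence the $S_t$ are orthogonal.

Apply Proposition 3.1 with one position to these $\varphi_j$, and then average over the earlier positions. Each stream is uniform on the cube, so

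$$
\mathbb E\|S_t\|^2\le\frac{n}{n-1}\cdot n\int\|d_t\|^2 .
$$

Summing over $t$ and dividing by $n^2$ proves the claim. □

Dividing row $i$ by $\sqrt{b_i}$ gives the same result in the weighted norm $\|e\|_b^2=\sum_ie_i^2/b_i$. If every column satisfies $\|M_{:j}\|_b\le C$, the weighted mean-squared error is at most $C^2/(n-1)\le(H+1)C^2/n$. This recovers the rate $(H+1)C^2/n$ in Theorem G.2 of Anonymous (2027).
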